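# On the Proportionality of Shapley–Shubik Power and Voting Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

In large weighted voting bodies, a member's share of the votes is often used as a proxy for its Shapley–Shubik power. Neyman's renewal theorem of 1982 justifies this in the limit, but it gives no rate of convergence. We determine the optimal rate. For weights $w$ summing to one, quota $q$, $H=\sum_i w_i^2$ and $m=\min\{q,1-q\}$, power and weight are within $O(\sqrt{H/m})$ of each other in $\ell_1$. This is tight, so the bound linear in the largest weight that holds for the nucleolus fails for the Shapley–Shubik index. We show that a linear bound does hold in $\ell_2$. Our proof treats the question as one of attribution robustness: we perturb the voting rule into a game whose Shapley value is exactly $w$, and we bound the effect of the perturbation. As applications, we extend Penrose's limit theorem and obtain a distribution-free rate for the inspection paradox.

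## 1 Introduction

Shareholder meetings, parliaments and councils of states give their members unequal numbers of votes. A member's influence in such a body is commonly measured by the Shapley–Shubik index [1], which is the probability of casting the deciding vote when the members join a coalition in random order. The index depends on the weights discontinuously and is hard to compute, so the weights themselves are often used in its place.

This substitution can be inaccurate. Take six shareholders with almost equal stakes who decide by simple majority, and give three of them slightly more than the others. Those three hold 70% of the power. The effect is known to fade as the stakes become small, which leads to the question we study: *how far can power be from weight in a voting body of a given size?*

**Related work.** Shapiro and Shapley [2] found the limiting power of a fixed number of large voters among many small ones. The closest result to ours is due to Neyman [3]. With $\Delta$ the largest weight, he proved that for every $\varepsilon>0$ there are $\delta$ and $K$ such that power and weight are $\varepsilon$-close in $\ell_1$ whenever $\Delta<\delta$ and $K\Delta<q<1-K\Delta$. This theorem underlies the existence of asymptotic values for singular games [4], and Lindner and Machover [5] used it to prove cases of Penrose's limit theorem.

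For the nucleolus, Kurz, Napel and Nohn [6] proved the explicit $\ell_1$ bound $2\Delta/\min\{q,1-q\}$. Kurz [7] studied such bounds for other indices, leaving open whether the Shapley–Shubik index satisfies one. To our knowledge, the rate in Neyman's theorem has remained unknown.

Our approach comes from the analysis of feature attributions by Lin, Covert and Lee [8]. They write an attribution as a linear operator applied to a model's values on feature subsets. The effect of a model perturbation is then at most an operator norm times the size of the perturbation, and a disagreement confined to a subdomain is charged according to the probability of visiting it (their Lemmas 4 and 7). We follow this plan. Their bound of $2\sqrt n$ times the sup-norm is vacuous for voting games, so we measure perturbations in a different norm.

**Contribution.** (1) We construct a perturbation of a weighted voting game whose Shapley value equals the weight vector exactly. (2) We bound the Shapley value of a perturbation by the time that a randomly growing coalition spends in its support. (3) We combine these results into $\ell_1$ and $\ell_2$ bounds between power and weight, and we show that both are optimal up to absolute constants. (4) We derive consequences for Penrose's limit theorem and for classical renewal processes. Our proofs do not use Neyman's theorem.

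## 2 Background

### 2.1 Notation

The voters are $[n]=\{1,\dots,n\}$. For $x\in\mathbb R^n$ and $A\subseteq[n]$, we write $x(A)=\sum_{i\in A}x_i$. A *game* is any function $h:2^{[n]}\to\mathbb R$, and
$$\partial_i h(S)=h(S\cup\{i\})-h(S\setminus\{i\}).$$
Vector norms are written $\|\cdot\|_r$, and for random variables $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. The letter $C$ denotes an absolute constant that may change between occurrences.

### 2.2 Weighted voting and the Shapley value

**Shapley value.** Give the voters independent arrival times $U_1,\dots,U_n$, each uniform on $[0,1]$, and let $S_t=\{i:U_i\le t\}$. In Owen's form [9], the Shapley value is
$$\phi_i(h)=\int_0^1\mathbb E\,[\partial_i h(S_t)]\,dt. \tag{1}$$
It is linear in $h$. It is also *efficient*, meaning that $\sum_i\phi_i(h)=h([n])-h(\emptyset)$.

**Weighted voting.** Fix positive weights with $w([n])=1$ and a quota $q\in(0,1)$. The voting game and its Shapley–Shubik index are
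$$v(S)=\mathbb 1\{w(S)\ge q\},\qquad p=\phi(v).$$
Thus $p_i$ is the probability that $i$ is the *pivot*, the voter whose arrival first brings $w(S_t)$ to at least $q$. We use the parameters
$$\Delta=\max_i w_i,\qquad H=\sum_i w_i^2,\qquad m=\min\{q,1-q\}.$$
Here $H$ is the Herfindahl index, and $1/H$ is the effective number of voters. Since $H\le\Delta$, a bound in terms of $H$ implies the same bound in terms of $\Delta$.

### 2.3 Problem formulation

We seek bounds that hold for any number of voters and any arithmetic structure in the weights. We ask for

1. the worst-case order of $\|p-w\|_1$ (**total error**), and
2. the worst-case order of $\|p-w\|_2$ (**Euclidean error**).

## 3 Preliminary results

We first construct the perturbed game, then measure the size of the perturbation, and finally bound its effect on the Shapley value. All proofs appear in the Appendix. Parts of this section use two assumptions.

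**Assumption 1.** The quota satisfies $q\le1/2$.

**Assumption 2.** The weights satisfy $\Delta\le q/30$.

We later remove the first by duality, and the second (for the total error) by splitting large voters.

### 3.1 A perturbed game with proportional power

We remove voter $j$ and replace its contribution by a uniform draw from $[0,w_j]$. This gives the game
$$g_j(S)=\frac1{w_j}\int_0^{w_j}\mathbb 1\{w(S\setminus\{j\})+y\ge q\}\,dy.$$

**Lemma 1.** *For all voters $i,j$, we have*
$$|v-g_j|\le\partial_jv\qquad\text{and}\qquad w_j\,\phi_i(g_j)=w_i\,\phi_j(g_i).$$
*If $\Delta\le m$, then also $\sum_i\phi_i(g_j)=1$ for every $j$, and*
$$\phi\Big(\sum_jw_jg_j\Big)=w.$$

The gap $p-w$ is therefore exactly the change in Shapley value between $v$ and a perturbed game. The construction is a finite analogue of the stationary delay in renewal theory, and it resembles the replace-one-summand couplings of Stein's method [10]. The symmetry in $i$ and $j$ is a relative of Myerson's balanced contributions property [11].

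### 3.2 Size of the perturbation

We measure a game $h$ by the random variable
$$T(h)=\int_0^1|h(S_t)|\,dt.$$
By Lemma 1, $T(v-g_j)$ is at most the time that $w(S_t\setminus\{j\})$ spends in $[q-w_j,q)$. The next lemma bounds such times. It is similar in spirit to Lorden's overshoot inequality [12].

**Lemma 2.** *Let $B\subseteq[n]$ satisfy $w(B)\ge7/8$, and let $I\subseteq(-\infty,1/2]$ be an interval of length $\ell$. Then $T=\int_0^1\mathbb 1\{w(S_t\cap B)\in I\}\,dt$ satisfies*
$$\mathbb E\,T^r\le r!\,(4\ell+8H)^r\qquad\text{for every integer }r\ge1.$$

### 3.3 Robustness of the Shapley value

Our next result bounds the Shapley operator in terms of $T(h)$, with no dependence on $n$.

**Lemma 3.** *Under Assumptions 1 and 2, let $h$ be a game that vanishes unless $q/2\le w(S)\le3/4$. Then*
$$\|\phi(h)\|_2\le\frac{C}{\sqrt q}\,\|T(h)\|_{L^4}.$$
*Moreover, if $D\ge1/q$ and $A\subseteq[n]$ has $|A|\le D$, then*
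$$\sum_{i\in A}|\phi_i(h)|\le C\sqrt{D/q}\;\|T(h)\|_{L^{3/2}}.$$

We apply this to $h=v-g_j$. Write $E_{ij}=\phi_i(v-g_j)$ for the change in the power of voter $i$ when voter $j$ is replaced.

**Lemma 4.** *Under Assumptions 1 and 2, every voter $j$ satisfies*
$$p_j\le4w_j+8H\qquad\text{and}\qquad\Big(\sum_iE_{ij}^2\Big)^{1/2}\le C\,\frac{w_j+H}{\sqrt q}.$$
*Moreover, if $D\ge1/q$ and $|A|\le D$, then*
$$\sum_{i\in A}|E_{ij}|\le C\sqrt{D/q}\;p_j^{3/5}(w_j+H)^{2/5}.$$

The exponent of $p_j$ in the last bound exceeds $1/2$. This allows us to sum the errors over arbitrarily many scales of weights.

## 4 Power and weight: main results

Our first theorem bounds the total error.

**Theorem 1.** *Every weighted voting game satisfies*
$$\|p-w\|_1\le C\sqrt{H/m}\le C\sqrt{\Delta/m}.$$

In particular, Neyman's theorem holds with $K=O(\varepsilon^{-2})$. Our second theorem shows that the Euclidean error decays faster.

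**Theorem 2.** *Every weighted voting game satisfies $\|p-w\|_2\le C\Delta/\sqrt m$. If $\Delta\le m/30$, then*
$$\|p-w\|_2\le C\,H/\sqrt m.$$

One family of games shows that both theorems are optimal, in their dependence on the weights and on the quota.

**Theorem 3.** *For every even $n$ and odd $k$ with $1\le k<n$, there is a game with quota $k/n$ and weights arbitrarily close to $1/n$ such that*
$$\|p-w\|_1\ge\tfrac1{10}\sqrt{H/m}\qquad\text{and}\qquad\|p-w\|_2\ge\tfrac1{10}\,H/\sqrt m.$$

The best constant in Neyman's theorem is therefore $K=\Theta(\varepsilon^{-2})$. No bound of the form $\|p-w\|_1\le C\Delta/m$ can hold, even under simple majority with nearly equal weights. The example is elementary and may have been noticed before; the main work lies in the upper bounds.

**Remark 1.** For $q=1/2$, the worst-case order of $\|p-w\|_r$ is $H^{3/2-1/r}$ for $1\le r\le2$, and $H$ for $r\ge2$. The upper bounds follow from Theorems 1 and 2 by interpolation and monotonicity of norms, and are trivial when $\Delta>1/60$. For $r\le2$, the games of Theorem 3 attain the bound because all their voters have the same absolute error. For $r\ge2$, take $n$ even and weights proportional to $(1,2,\dots,2)$. The first voter is never the pivot, although its weight is at least $H/2$.

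## 5 Summary of applications

Penrose's limit theorem asserts, under suitable conditions, that ratios of power tend to ratios of weight as voters are added. Theorem 2 shows that power measured in votes stays within a bounded Euclidean distance of the votes themselves.

**Corollary 1.** *Fix $q\in(0,1)$ and vote counts $c_1,c_2,\ldots\in(0,c]$. Let $W_n=c_1+\dots+c_n$, and let $p^{(n)}$ be the index for weights $c_i/W_n$ and quota $q$. Then for every $n$,*
$$\sum_{i\le n}\big(W_np_i^{(n)}-c_i\big)^2\le Cc^2/m.$$
*Hence $p_i^{(n)}/p_j^{(n)}\to c_i/c_j$ whenever the values $c_i$ and $c_j$ each occur infinitely often.*

The result in [5] concerns weight classes that retain a positive share of all votes, whereas Corollary 1 allows arbitrarily sparse classes. The sequence $1,2,2,\dots$ from Remark 1 shows that the conclusion can fail for a value that occurs only finitely often.

Because Theorem 1 remains sharp for small quotas, it also applies to sampling with replacement. The *inspection paradox* says that the renewal interval covering a distant point is approximately size-biased. We obtain a rate that needs no non-lattice or smoothness condition.

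**Corollary 2.** *Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. and positive, with $\mathbb E\xi^2<\infty$. For $x>0$, let $J$ be the first index with $\xi_1+\dots+\xi_J\ge x$. Then every Borel set $A$ satisfies*
$$\left|\mathbb P(\xi_J\in A)-\frac{\mathbb E[\xi\,\mathbb 1\{\xi\in A\}]}{\mathbb E\xi}\right|\le C\sqrt{\frac{\mathbb E\xi^2}{x\,\mathbb E\xi}}.$$

## 6 Discussion

At a fixed quota, the worst-case total error from using weight in place of power decays as the inverse square root of the effective number of voters. Theorem 3 shows how this error arises. Arbitrarily small differences in weight can decide ties, and deciding ties is worth a share of order $n^{-1/2}$ of the power.

Our argument relies on two properties of the Shapley value. Efficiency turns the symmetry in Lemma 1 into exact proportionality. Integration over all times in (1) makes a perturbation near the quota small. The Banzhaf value has neither property, so our analysis does not extend to it, although it is the most robust semivalue in the spectral sense of [8].

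Our results have two main limitations. The constants are effective but large, so the bounds identify the correct order without giving useful numerical guarantees for small committees. The bounds are also worst-case, and generic weights may give much smaller errors. Finding the best constants remains open.

## A Proofs: the perturbed game

**Proof of Lemma 1.** If $w(S\setminus\{j\})\ge q$, then $v(S)=g_j(S)=1$. If $w(S\setminus\{j\})<q-w_j$, then $v(S)=g_j(S)=0$. In the remaining case, $\partial_jv(S)=1$ and both values lie in $[0,1]$. This proves the first claim.

Let $P(S)=\max\{w(S)-q,0\}$. Evaluating the integral that defines $g_j$ gives $w_jg_j=\partial_jP$. By (1),
$$w_j\,\phi_i(g_j)=\int_0^1\mathbb E\,[\partial_i\partial_jP(S_t)]\,dt,$$
which is symmetric in $i$ and $j$.

If $\Delta\le m$, then $g_j(\emptyset)=0$ and $g_j([n])=1$, so efficiency gives $\sum_i\phi_i(g_j)=1$. Therefore
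$$\phi_i\Big(\sum_jw_jg_j\Big)=\sum_jw_j\phi_i(g_j)=w_i\sum_j\phi_j(g_i)=w_i.\qquad\blacksquare$$

## B Proofs: size of the perturbation

**Proof of Lemma 2.** Let $X_t=w(S_t\cap B)$, and let $\mathcal F_t$ be the history of arrivals up to time $t$. Truncate the weights by setting $\tilde w_i=\min\{w_i,2H\}$. The inequality $w_i-2H\le w_i^2/(8H)$ gives $\sum_i(w_i-\tilde w_i)\le1/8$. Whenever $X_t\in I$, we therefore have
$$\tilde w(B\setminus S_t)\ge\tfrac78-\tfrac12-\tfrac18=\tfrac14.$$

Fix $s<1$ and define
$$G=\sum_{i\in B}\tilde w_i\,\mathbb 1\{U_i>s,\ X_{U_i-}\in I\}.$$
Among the voters counted here, all but the last to arrive have total weight at most $\ell$. Thus $G\le\ell+2H$.

A voter who is absent at time $t$ arrives at rate $1/(1-t)\ge1$, so
$$\mathbb E[G\mid\mathcal F_s]=\mathbb E\Big[\int_s^1\mathbb 1\{X_t\in I\}\frac{\tilde w(B\setminus S_t)}{1-t}\,dt\Bigm|\mathcal F_s\Big]\ge\frac14\,\mathbb E\Big[\int_s^1\mathbb 1\{X_t\in I\}\,dt\Bigm|\mathcal F_s\Big].$$
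Given any history, the expected remaining time in $I$ is therefore at most $4\ell+8H$.

We finish with the standard moment argument of Kac and Khasminskii. Write
$$T^r=r!\int_{0<t_1<\dots<t_r<1}\ \prod_{l=1}^r\mathbb 1\{X_{t_l}\in I\}\,dt_1\cdots dt_r.$$
Conditioning on $\mathcal F_{t_{r-1}}$ bounds the expected integral over $t_r$ by $4\ell+8H$. Repeating this for $t_{r-1},\dots,t_1$ proves the lemma. $\blacksquare$

## C Proofs: robustness of the Shapley value

**Proof of Lemma 3.** Fix $a\in\mathbb R^n$ with $\|a\|_2\le1$, and let
$$M_t=\sum_ia_i(\mathbb 1\{U_i\le t\}-t).$$
Independence of the arrival times gives $\mathbb E[h(S_t)(\mathbb 1\{U_i\le t\}-t)]=t(1-t)\,\mathbb E[\partial_ih(S_t)]$. By (1),
$$\langle a,\phi(h)\rangle=\int_0^1\frac{\mathbb E[h(S_t)M_t]}{t(1-t)}\,dt.$$

Let $\tau_-$ be the first time that $w(S_t)\ge q/2$, and let $\tau_+$ be the first time that $w(S_t)>3/4$. Define
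$$\Gamma=\frac q{\tau_-}+\frac2{1-\tau_+},\qquad Y=\sup_{0\le t\le1}\frac{|M_t|}{q+t}.$$
If $h(S_t)\ne0$, then $\tau_-\le t<\tau_+$, and so
$$\frac{q+t}{t(1-t)}=\frac qt+\frac{1+q}{1-t}\le\Gamma.$$
It follows that
$$|\langle a,\phi(h)\rangle|\le\mathbb E\,[\,T(h)\,\Gamma\,Y\,]. \tag{2}$$

*Moments of $\Gamma$.* The variable $w(S_t)$ is a sum of independent terms in $[0,\Delta]$ and has mean $t$. Chernoff's bound gives $\mathbb P(w(S_t)\ge x)\le(et/x)^{x/\Delta}$. The assumptions imply that $q/(2\Delta)\ge15$ and $1/(4\Delta)\ge15$. Also, $1-w(S_{1-t})$ has the same law as $w(S_t)$. For $u\ge4e$, we obtain
$$\mathbb P(q/\tau_->u)\le\mathbb P\big(w(S_{q/u})\ge q/2\big)\le(2e/u)^{15},$$
$$\mathbb P\big(1/(1-\tau_+)>u\big)\le\mathbb P\big(w(S_{1/u})\ge1/4\big)\le(4e/u)^{15}.$$
Hence $\|\Gamma\|_{L^{12}}\le C$.

*Moments of $Y$.* We treat two cases together: $r=2$, and $r=4$ with the extra condition $\|a\|_\infty^2\le q$. We have
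$$\mathbb EM_s^2\le s,\qquad\mathbb EM_s^4\le3s^2+s\|a\|_\infty^2.$$
In both cases, $\|M_s\|_{L^r}\le\sqrt{2s}$ for $s\ge q$.

The process $M_t/(1-t)$ is a martingale on $[0,1)$. For $s\le1/2$, Doob's inequality gives
$$\Big\|\sup_{t\le s}|M_t|\Big\|_{L^r}\le4\|M_s\|_{L^r}.$$
The symmetry $U_i\mapsto1-U_i$ shows that the supremum of $|M_t|$ over $[1/2,1]$ has the same law as that over $[0,1/2]$. Thus $M^*(u)=\sup_{t\le\min\{u,1\}}|M_t|$ satisfies $\|M^*(u)\|_{L^r}\le8\sqrt{2u}$ for every $u\ge q$. Splitting time at the points $2^kq$ gives
$$\|Y\|_{L^r}\le\sum_{k\ge0}\frac{2\,\|M^*(2^kq)\|_{L^r}}{2^kq}\le\frac C{\sqrt q}.$$

*Conclusion.* Apply Hölder's inequality to (2) with exponents $(4,4,2)$, and take the supremum over $a$. This proves the first bound.

For the second bound, let $a_i=D^{-1/2}\operatorname{sign}\phi_i(h)$ for $i\in A$, and let $a_i=0$ otherwise. Then $\|a\|_2\le1$ and $\|a\|_\infty^2\le q$. Hölder's inequality with exponents $(3/2,12,4)$ gives
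$$D^{-1/2}\sum_{i\in A}|\phi_i(h)|\le\frac C{\sqrt q}\,\|T(h)\|_{L^{3/2}}.\qquad\blacksquare$$

**Proof of Lemma 4.** Let $T_j=T(\partial_jv)$, which is the time that $w(S_t\setminus\{j\})$ spends in $[q-w_j,q)$. By (1), $\mathbb ET_j=p_j$. Lemma 2 with $B=[n]\setminus\{j\}$ gives
$$p_j\le4w_j+8H,\qquad\|T_j\|_{L^4}\le\|T_j\|_{L^6}\le C(w_j+H).$$
Since $\frac23=\frac35+\frac25\cdot\frac16$, interpolation between $L^1$ and $L^6$ gives
$$\|T_j\|_{L^{3/2}}\le C\,p_j^{3/5}(w_j+H)^{2/5}.$$

By Lemma 1, the game $h=v-g_j$ satisfies $T(h)\le T_j$. It vanishes unless $q-w_j\le w(S)<q+w_j$, and this range lies within $[q/2,3/4]$. Lemma 3 now gives both bounds on $E_{ij}$. $\blacksquare$

## D Proofs: main results

We first reduce Theorems 1 and 2 to the case $q\le1/2$. Reversing the order of arrival shows that $v$ has the same Shapley value as its dual
$$1-v([n]\setminus S)=\mathbb 1\{w(S)>1-q\}.$$
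If $q>1/2$, the dual is the voting game with any quota $q'$ slightly above $1-q$. We can take $m<q'\le1/2$, and the bounds for $q'$ then imply those for $q$.

**Proof of Theorem 1.** We use Assumption 2 in Steps 1 and 2, and we remove it in Step 3.

*Step 1: the error at one scale.* Define
$$B_0=[n],\qquad B_k=\{i:w_i\le2^{-k}H\}\ \ (k\ge1),\qquad A_k=B_k\setminus B_{k+1}.$$
For nonempty $B_k$, let
$$\rho_k=\frac{p(B_k)}{w(B_k)},\qquad R_k=\sum_{i\in A_k}|p_i-\rho_kw_i|.$$
Note that $\rho_0=1$. We claim that
$$R_k\le C\sqrt{H/q}\;2^{-k/10}\rho_k^{3/5}. \tag{3}$$

Lemma 1 gives the two identities
$$w_jp_i-w_ip_j=w_jE_{ij}-w_iE_{ji},\qquad\sum_jE_{ji}=0.$$
Summing the first over $j\in B_k$ and then using the second, we get
$$w(B_k)\,(p_i-\rho_kw_i)=\sum_{j\in B_k}w_jE_{ij}+w_i\sum_{l\notin B_k}E_{li}.$$
Take absolute values and sum over $i\in A_k$. After renaming the indices in the last term,
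$$w(B_k)R_k\le\sum_{j\in B_k}w_j\sum_{i\in A_k}|E_{ij}|+\sum_{j\in A_k}w_j\sum_{i\notin B_k}|E_{ij}|\le\sum_{j\in B_k}w_j\sum_{i\notin B_{k+1}}|E_{ij}|.$$

At most $D=2^{k+1}/H$ voters lie outside $B_{k+1}$, and $D\ge1/q$ because $H\le\Delta\le q$. We apply Lemma 4 to each inner sum, followed by Hölder's inequality for the probability weights $w_j/w(B_k)$. This yields
$$R_k\le C\sqrt{\frac{2^{k+1}}{Hq}}\left(\sum_{j\in B_k}\frac{w_jp_j}{w(B_k)}\right)^{3/5}\left(\sum_{j\in B_k}\frac{w_j(w_j+H)}{w(B_k)}\right)^{2/5}.$$
The second sum is at most $2H$ for every $k$. For $k\ge1$, the first sum is at most $2^{-k}H\rho_k$. For $k=0$, it is at most $\sum_jw_j(4w_j+8H)=12H$. This proves (3).

*Step 2: summing over scales.* Let $V_k=\sum_{i\in B_k}|p_i-\rho_kw_i|$, with $V_k=0$ if $B_k$ is empty. Our target is $V_0=\|p-w\|_1$.

For nonempty $B_k$, the numbers $p_i-\rho_kw_i$ sum to zero over $B_k$, so
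$$|p(B_{k+1})-\rho_kw(B_{k+1})|\le R_k.$$
By the triangle inequality, this implies
$$V_k\le R_k+V_{k+1}+|p(B_{k+1})-\rho_kw(B_{k+1})|\le2R_k+V_{k+1}, \tag{4}$$
$$|p(B_{k+1})-w(B_{k+1})|\le R_k+|\rho_k-1|\,w(B_{k+1})\le R_k+|p(B_k)-w(B_k)|. \tag{5}$$

Let $k^*$ be the first index at which $B_{k^*}$ is empty or $\rho_{k^*}>2$. Such an index exists because the weights are positive. By (3),
$$R:=\sum_{k<k^*}R_k\le C\sqrt{H/q}.$$
If $B_{k^*}$ is empty, then $V_{k^*}=0$. Otherwise $\rho_{k^*}>2$, and iterating (5) gives
$$p(B_{k^*})\le2\big(p(B_{k^*})-w(B_{k^*})\big)\le2R,$$
so that $V_{k^*}\le2p(B_{k^*})\le4R$. In both cases, iterating (4) gives $V_0\le6R\le C\sqrt{H/q}$.

*Step 3: large voters.* Since $\|p-w\|_1\le2$ always holds, we may assume $H/q\le1/240$. Let $L=\{i:w_i>q/30\}$. Then $w(L)\le30H/q\le1/8$.

Split each $i\in L$ into $\lceil30w_i/q\rceil\le60w_i/q$ voters of equal weight, keeping the quota. Call the new weights $w'$ and the new index $p'$. The new game satisfies Assumption 2 and has Herfindahl index at most $H$, so $\|p'-w'\|_1\le C\sqrt{H/q}$.

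Couple the two games by giving the voters outside $L$ the same arrival times. Let $\sigma$ be the time at which these voters alone reach the quota. Lemma 2 with $B=[n]\setminus L$ and $I=[0,q)$ gives $\mathbb E\sigma\le4q+8H\le5q$.

The two games have the same pivot unless a voter in $L$, or one of the pieces, arrives by time $\sigma$. There are at most $90\,w(L)/q\le2700H/q^2$ such voters and pieces. Each arrives by time $\sigma$ with probability $\mathbb E\sigma$, by independence. The pivots therefore differ with probability at most $CH/q$, which implies
$$\sum_{i\notin L}|p_i-w_i|\le CH/q+\|p'-w'\|_1\le C\sqrt{H/q}.$$
Finally, since $p$ and $w$ both sum to one,
$$\sum_{i\in L}|p_i-w_i|\le p(L)+w(L)\le2w(L)+\sum_{i\notin L}|p_i-w_i|\le C\sqrt{H/q}.\qquad\blacksquare$$

**Proof of Theorem 2.** Suppose first that $\Delta\le q/30$. Lemma 1 gives $p-w=\sum_jw_j\,\phi(v-g_j)$. By Lemma 4,
$$\|p-w\|_2\le\frac C{\sqrt q}\sum_jw_j(w_j+H)=\frac{2CH}{\sqrt q}.$$
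Since $H\le\Delta$, this proves both bounds in this case.

Now suppose that $\Delta>q/30$. Every voter has $p_j\le12\Delta$. This follows from Lemma 2 as in the proof of Lemma 4 when $w_j\le1/8$, and it is trivial otherwise. Hence $\|p\|_2^2\le12\Delta$ and $\|w\|_2^2\le\Delta$, so
$$\|p-w\|_2\le5\sqrt\Delta\le5\sqrt{30}\,\Delta/\sqrt q.\qquad\blacksquare$$

**Proof of Theorem 3.** Give half of the voters the sign $s_i=1$ and the other half the sign $s_i=-1$. Set $w_i=(1+\theta s_i)/n$ with $0<\theta<1/n$, and let $q=k/n$. Coalitions with more than $k$ members win, and those with fewer lose. A coalition $S$ with exactly $k$ members wins if and only if $s(S)>0$, where $s(S)\ne0$ because $k$ is odd.

Let $Z$ be the sum of the signs of the first $k$ arrivals. The pivot is the $k$th arrival if $Z>0$, and the $(k+1)$st otherwise. Given $Z$, the signs of these two arrivals have means $Z/k$ and $-Z/(n-k)$. Since $Z$ is symmetric, the expected sign of the pivot is
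$$d=\frac{\mathbb E|Z|}2\Big(\frac1k+\frac1{n-k}\Big).$$
Voters with equal signs have equal power. Therefore $p_i=(1+ds_i)/n$, and $|p_i-w_i|=|d-\theta|/n$ for every $i$.

Let $\kappa=\min\{k,n-k\}=mn$. The variable $Z$ has the law of a sum of $\kappa$ signs sampled without replacement, and $\mathbb EZ^2=k(n-k)/(n-1)\ge\kappa/2$. The expectation of a convex function of such a sum is at most its value under sampling with replacement [13, Theorem 4]. Hence $\mathbb EZ^4\le3\kappa^2$. Hölder's inequality gives
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{\kappa/24},\qquad\text{so}\qquad d\ge\frac1{\sqrt{96\,\kappa}}.$$

As $\theta\to0$, we have $H\to1/n$, $\|p-w\|_1\to d$ and $\|p-w\|_2\to d/\sqrt n$. Since $\sqrt{96}<10$, both claimed inequalities hold for all sufficiently small $\theta$. $\blacksquare$

## E Proofs: applications

**Proof of Corollary 1.** The inequality is Theorem 2 with $\Delta\le c/W_n$. If the value $c_i$ occurs $\mu$ times among the first $n$ voters, those voters have equal power, so
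$$|W_np_i^{(n)}-c_i|\le\frac{Cc}{\sqrt{m\mu}}.$$
The right side tends to zero as $\mu\to\infty$. Applying this to $i$ and to $j$ gives the limit of the ratio. $\blacksquare$

**Proof of Corollary 2.** Let $W_n=\xi_1+\dots+\xi_n$. On the event $\{W_n\ge2x\}$, consider the game with weights $w_i=\xi_i/W_n$ and quota $q=x/W_n\le1/2$. Applying an independent uniform permutation to $\xi_1,\dots,\xi_n$ preserves their joint law and their sum. Therefore
$$\mathbb P(\xi_J\in A,\ W_n\ge2x)=\mathbb E\Big[\mathbb 1\{W_n\ge2x\}\sum_{i\le n:\,\xi_i\in A}p_i\Big].$$
By Theorem 1, the inner sum differs from $\sum_{i\le n:\,\xi_i\in A}w_i$ by at most
$$\min\left\{1,\ C\sqrt{\frac{\xi_1^2+\dots+\xi_n^2}{x\,W_n}}\right\}.$$

Let $n\to\infty$. By the strong law of large numbers, almost surely $W_n\to\infty$, the fraction under the root tends to $\mathbb E\xi^2/(x\,\mathbb E\xi)$, and $\sum_{i\le n:\,\xi_i\in A}w_i$ tends to $\mathbb E[\xi\,\mathbb 1\{\xi\in A\}]/\mathbb E\xi$. Bounded convergence gives the result. $\blacksquare$
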